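# The Exceptional Biases for Exact Inference of Hidden Structure in Noisy-OR Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kearns and Mansour [KM98] showed that the hidden graph of a two-layer noisy-OR network can sometimes be recovered exactly from samples of its outputs. In their main theorem, every connection has the same known weight $\eta$, each of the $n$ outputs has at most $k$ parents, and each input is 0 with the same known probability $p$. The theorem holds for *most* values of this bias. Its proof does not say whether any bias is truly exceptional, or whether a particular one such as $1/2$ is safe. In this work, we ask which biases are the exceptions, and what happens to learning at and near them.

Exceptions do exist. Take three outputs, $\eta=1/4$ and $p=1/9$. In one network, each pair of outputs shares an input. In another, all three outputs share one input, and each also has a private input. In both, any one, two or three specified outputs are all 0 with probability $1/9$, $1/54$ and $1/216$, so the distributions coincide. Calling such a bias *bad*, we prove the following.

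- The bad biases are the zeros of an explicit list of functions. There are at most $\binom{\lfloor\log_2k\rfloor+1}{2}$ of them, and exactly this many for all but finitely many $\eta$.

- No bias with $k(1-p)\le1/2$ is bad, and the constant $1/2$ is best possible. For rational $\eta$, a rational bias can be bad only if its odds are a cube or higher power, other than 1. Nevertheless, the bad biases become dense as $k$ grows.

- At distance $\Delta$ from the bad biases, exact recovery takes $\Theta(\Delta^{-2}\log n)$ samples.

- A bad bias also obstructs the weaker goal of finding *any* network of weight $\eta$ with approximately the right distribution. For fan-in 3, this takes polynomial time at every bias but one, where it is NP-hard. Every bad bias is NP-hard once the fan-in is four times that at which it first becomes bad. At distance $\Delta=n^{-\kappa}$ from such a bias, efficient algorithms need nearly $\Delta^{-2}$ samples, although $O(n\log n)$ suffice for exhaustive search.

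Two ideas underlie these results. First, an alternating sum of log-probabilities over $r$ outputs equals their number of common parents, times a factor that depends only on $r$, $p$ and $\eta$. Second, when this factor vanishes, the distribution can be sampled without knowing any network of weight $\eta$ that generates it.

Later algorithms for noisy-OR networks allow general weights, but restrict the graph [HS13, JHS13] or are analyzed mainly for random networks [AGMR17]. Halpern and Sontag [HS13] note that the identifiability condition of [KM98] was left largely uncharacterized. Lin and Xu [LX26] characterize identifiability for Boolean factor models, where the noise acts after the gate and the hidden variables may be dependent. To our knowledge, the exceptional biases have not been studied. Tradeoffs between time and samples go back to [DGR00], and Blanc et al. [BKST25] base them on NP-hardness for specially constructed concept classes. Their lower bounds hold for arbitrary hypotheses. Ours arises in an existing model, but requires the hypothesis to have the given weight and bias.

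Section 2 fixes notation. Section 3 characterizes and counts the bad biases, and Section 4 locates them. Section 5 determines their cost in samples and in time.

## 2 Definitions and Preliminaries

A network has outputs $Y_1,\dots,Y_n$ and hidden inputs $X_i$, each with a set $T_i\subseteq\{1,\dots,n\}$ of children. The inputs are independent, and each is 0 with probability $p\in(0,1)$. Given the inputs, the outputs are independent, and $Y_j=0$ with probability $\eta^s$, where $s$ is the number of its parents that equal 1. We assume $0<\eta<1$.

Inputs without children are ignored. Up to renaming the inputs, a network is then a function $\mu$ giving the number $\mu(T)$ of inputs with each nonempty child set $T$. Let $C(\eta,k)$ be the class of networks with fan-in at most $k$, where $k\ge2$. A bias is *bad* for $C(\eta,k)$ if two different members of the class have the same output distribution at that bias.

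Throughout, we write
$$x=\frac{1-p}{p},\qquad u=\log x,\qquad a=\log\frac1\eta,\qquad R=\lfloor\log_2k\rfloor+2 .$$
By inclusion-exclusion, the output distribution is determined by the probabilities
$$Q_U=\mathbf{Pr}[Y_j=0\text{ for all }j\in U]=\prod_T\left(\frac{1+x\eta^{|T\cap U|}}{1+x}\right)^{\mu(T)}. \tag{1}$$
These are the polynomials in $p$ of [KM98]. In $C(\eta,k)$ we have $Q_U\ge p^{k|U|}$.

For nonempty $S$, let $d(S)=\sum_{T\supseteq S}\mu(T)$ be the number of common parents of $S$. By Möbius inversion, $d$ determines $\mu$. Both $d$ and the product in (1) make sense when $\mu$ takes negative integer values, and we will use this.

## 3 The Bad Biases

### 3.1 What the Distribution Reveals

For $r\ge1$, put $c_t=(-1)^t\binom rt$ and
$$F_r(u)=\sum_{t=0}^r c_t\log(1+x\eta^t)=\sum_{t=0}^rc_t\log(1+e^{u-ta}).$$
Thus $F_{r+1}(u)=F_r(u)-F_r(u-a)$. We say that $F_r$ *vanishes at* $p$ if it vanishes at the corresponding $u$.

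**Lemma 3.1** *For every nonempty set $S$ of outputs,*
$$\sum_{U\subseteq S}(-1)^{|U|}\log Q_U=F_{|S|}(u)\,d(S). \tag{2}$$

**Proof:** Consider the contribution of one input to the left side. If some $j\in S$ is not its child, the terms $U$ and $U\cup\{j\}$ cancel. Otherwise it contributes $F_{|S|}(u)$, since the denominators $1+x$ cancel. □

For $|S|=2,3$, the left side of (2) is the pointwise mutual information used in [AGMR17]. Similar sums give the interaction coefficients of restricted Boltzmann machines [MR17].

These sums determine the $Q_U$, again by Möbius inversion. So the distribution reveals $d(S)$ for precisely those sizes $|S|$ at which $F_{|S|}$ does not vanish, and it depends on nothing else. The first two sizes are always revealed, because $F_1>0$ and
$$F_2=\log\left(1+\frac{x(1-\eta)^2}{(1+x\eta)^2}\right)>0. \tag{3}$$
For the third, we have
$$(1+x)(1+x\eta^2)^3-(1+x\eta)^3(1+x\eta^3)=x(1-\eta)^3(1-x^2\eta^3).$$
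Hence $F_3$ vanishes exactly when $p^2=(1-p)^2\eta^3$.

For a set $S$ of $r\ge3$ outputs, let $\mathrm{Odd}_S$ have one input for each odd subset of $S$. Let $\mathrm{Even}_S$ have one for each nonempty even subset. Both networks have fan-in $2^{r-2}$. Their difference
$$g_S=\mathrm{Odd}_S-\mathrm{Even}_S$$
has $d(S)=(-1)^{r+1}$, and $d=0$ on every other nonempty set. Therefore, *if $F_r$ vanishes at $p$, adding $g_S$ to a network changes none of the $Q_U$.* For $r=3$ this gives the example of the introduction. Reading inputs as vertices and outputs as edges, it is Whitney's pair of graphs with the same line graph, the star and the triangle [W32].

### 3.2 Reconstruction from Small Intersections

The next lemma combines a counting argument found in Kahn, Linial and Samorodnitsky [KLS96] with the incremental method of [K94, KM98].

**Lemma 3.2** *A network of fan-in at most $k$ is determined by the values $d(S)$ with $|S|\le R$. For fixed $k$, it can be computed from them in $O(n^2)$ steps.*

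**Proof:** For a multiset of at most $k$ sets, let $\#(S)$ count the members containing $S$. We claim that the counts with $|S|\le R-1$ determine the multiset. Given two different multisets, take a minimal $S$ on which their counts differ, say by $D$. If $S$ is empty we are done. Otherwise, for each $U\subseteq S$, the numbers of members meeting $S$ in exactly $U$ differ by $(-1)^{|S\setminus U|}D$. Half of these differences are positive. So $2^{|S|-1}\le k$, which proves the claim.

Fix an output $j$, and consider the child sets of its parents. Their counts are $\#(S)=d(S\cup\{j\})$. By the claim, their intersections with any set of at most $k$ outputs can be found by a search whose cost depends only on $k$.

Suppose we know their intersections with $\{1,\dots,l-1\}$, and a set $W$ of at most $k-1$ of these outputs on which distinct intersections remain distinct. The intersections with $W\cup\{l\}$ then determine those with $\{1,\dots,l\}$. We add $l$ to $W$ only if the number of distinct intersections has grown, which happens at most $k-1$ times.

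After $n$ steps we know the child set of every parent of $j$. We keep those whose least element is $j$, and repeat for each $j$. □

If none of $F_3,\dots,F_R$ vanishes, the two lemmas show that the distribution determines the network. If $F_r$ vanishes for some $r\le R$, then $\mathrm{Odd}_S$ and $\mathrm{Even}_S$ belong to $C(\eta,k)$ and have the same distribution. We obtain:

**Theorem 3.3** *A bias $p$ is bad for $C(\eta,k)$ if and only if one of $F_3,\dots,F_R$ vanishes at $p$.*

### 3.3 Counting the Zeros

**Lemma 3.4** *For $r\ge3$, the function $F_r$ has exactly $r-2$ real zeros, and all are simple.*

**Proof:** The derivative $F_r'(u)=\sum_tc_t\,x\eta^t/(1+x\eta^t)$ is a rational function of $x$ with $r+1$ simple poles. It vanishes at $x=0$ and $x=\infty$, so it has at most $r-1$ positive zeros, counted with multiplicity. By (3), $F_2$ decays exponentially as $u\to\pm\infty$, and hence so does $F_r$. Rolle's theorem now shows that $F_r$ has at most $r-2$ zeros with multiplicity.

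On the other hand, $F_r$ is an $(r-2)$-fold difference of $F_2$. Moving the differences onto $P$ gives $\int F_r(u)P(u)\,du=0$ for every polynomial $P$ of degree less than $r-2$. If $F_r$ had fewer than $r-2$ sign changes, we could choose such a $P$ with the same sign changes, and the integral would be nonzero. □

To compare different values of $r$, we use the function $\phi_r(s)=\sum_tc_t\max(s-t,0)$. The partial sums of alternating binomial coefficients give
$$\phi_r(s)=(-1)^j\binom{r-1}{j}\left(s-\frac{jr}{r-1}\right)\qquad(j\le s\le j+1,\ \ 0\le j\le r-1). \tag{4}$$
Its zeros in $(0,r)$ are therefore the numbers $j+j/(r-1)$ with $1\le j\le r-2$, and it changes sign at each.

**Theorem 3.5** *The class $C(\eta,k)$ has at most $\binom{R-1}{2}$ bad biases. For each $k$, equality holds for all but finitely many $\eta$.*

**Proof:** The upper bound is $\sum_{r=3}^R(r-2)$. Let $u_{r,j}(a)$ be the $j$th zero of $F_r$. By Lemma 3.4 and the implicit function theorem, it is analytic for $a>0$. As $a\to\infty$, the function $F_r(as)/a$ tends uniformly to $\phi_r(s)$, so
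$$u_{r,j}(a)/a\to j+j/(r-1). \tag{5}$$
These limits are distinct for distinct pairs $(r,j)$. Thus no two of the functions $u_{r,j}$ agree on an interval. Since $e^{F_r}$ is rational in $x$ and $\eta$, the set of $\eta$ at which two of them agree is semialgebraic. It is therefore finite. □

## 4 Locating the Bad Biases

### 4.1 Rarely Active Inputs

Let $f(u)=\log(1+e^u)$. We recall some standard facts about the Eulerian polynomials $A_m$ [P15]. They are defined by $\sum_{i\ge1}i^my^i=yA_m(y)/(1-y)^{m+1}$, so that
$$f^{(r)}(u)=\frac{xA_{r-1}(-x)}{(1+x)^r}.$$
The roots of $A_{r-1}$ are simple and negative. Its first two coefficients are $1$ and $2^{r-1}-r$, and the third is at most $3^{r-1}$.

For $r\ge3$, let $-\xi_r$ be the root of $A_{r-1}$ nearest to 0. Since $f^{(r)}$ tends to 0 at $-\infty$, Rolle's theorem gives $\xi_{r+1}<\xi_r$.

**Theorem 4.1** *A bias is bad for $C(\eta,k)$ for some weight $\eta$ if and only if $x>\xi_R$. In particular, no bias with $1-p\le1/(2k-2)$ is bad. As $k$ grows through powers of 2, the threshold value of $1-p$ is $(1+o(1))/(2k)$.*

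**Proof:** We have
$$F_r(u)=\int_{[0,a]^r}f^{(r)}(u-s_1-\cdots-s_r)\,ds.$$
If $x\le\xi_R$, this is positive for all $r\le R$.

Now let $x>\xi_R$. As $a\to0$, the function $F_R/a^R$ tends to $f^{(R)}$, which is negative just to the right of $\log\xi_R$. So $u_{R,1}(a)<u$ for small $a$. By (5), $u_{R,1}(a)>u$ for large $a$. Equality holds at some $a$ in between.

Finally, write $A_{r-1}(y)=\prod_i(1+\rho_iy)$ and $B=\sum_i\rho_i=2^{r-1}-r$. Then
$$B\ \ge\ \frac1{\xi_r}=\max_i\rho_i\ \ge\ \frac{\sum_i\rho_i^2}{B}\ \ge\ B-\frac{2\cdot3^{r-1}}{B}.$$
Hence $1/\xi_R\le2k-3$, and $1/\xi_R\sim2^{R-1}$. □

### 4.2 Rational Parameters

For odd $r$, the function $F_r$ vanishes when $x^2\eta^r=1$, because replacing $t$ by $r-t$ then changes its sign. Thus $x=\theta^r$ and $\eta=\theta^{-2}$ give a rational zero for every rational $\theta>1$. The appearance of perfect powers is forced.

**Theorem 4.2** *Suppose that $p$ and $\eta$ are rational and that $F_r$ vanishes at $p$, where $r\ge3$. Then $x$ is the $r$th power of a rational number other than 1. Moreover, no prime has exponent $\pm1$ in $\eta$.*

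**Proof:** The hypothesis says that
$$\prod_{t=0}^r(1+x\eta^t)^{c_t}=1. \tag{6}$$
Since $\sum c_t=\sum tc_t=0$, this equation is unchanged when $(x,\eta)$ is replaced by $(1/x,1/\eta)$. Fix a prime $\ell$, with valuation $\nu$.

*Case 1: $\nu(\eta)\ne0$.* By the symmetry, we may assume $\nu(\eta)>0$. Put $s=-\nu(x)/\nu(\eta)$, so that $\nu(x\eta^t)=(t-s)\nu(\eta)$.

If $s\le0$, every factor of (6) with $t\ge1$ is congruent to 1 modulo $\ell^{\nu(x)+1}$. The factor $1+x$ is not, which is a contradiction. If $s\ge r$, the same argument applies to the factors $1+1/(x\eta^t)$, with $t=r$ as the exception. So $0<s<r$.

For $t\ne s$ we have $\nu(1+x\eta^t)=-\nu(\eta)\max(s-t,0)$. If $s$ were an integer, taking valuations in (6) would give
$$-\nu(\eta)\phi_r(s)+c_s\,\nu(1+x\eta^s)=0 .$$
By (4), the first term is nonzero and has sign $(-1)^s$. The second is zero or has the same sign, which is impossible.

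Hence $s$ is not an integer, and in particular $\nu(\eta)\ne1$. Taking valuations now gives $\phi_r(s)=0$. By (4),
$$(r-1)\,\nu(x)=-jr\,\nu(\eta)\qquad\text{for some }1\le j\le r-2.$$
So $\nu(x)$ is a nonzero multiple of $r$.

*Case 2: $\nu(\eta)=0$.* We show that $\nu(x)=0$. Otherwise we may assume $\nu(x)>0$, and the $\ell$-adic logarithm of (6) gives
$$\sum_{i\ge1}\frac{(-1)^{i+1}}{i}\,x^i(1-\eta^i)^r=0 .$$
For $i\ge2$ we have $\nu(1-\eta^i)\ge\nu(1-\eta)$ and $\nu(x^i/i)\ge\nu(x)$. The second inequality is strict unless $\ell=i=2$, and then the first is strict. So the term $i=1$ has strictly the least valuation, and the sum cannot vanish.

Thus $r$ divides every exponent of $x$. Case 1 occurs for some prime, since $\eta\ne1$, and so $x\neq 1$. □

For example, the biases $1/2$, $0.9$ and $0.99$ are safe for every rational weight and every fan-in. The weights $1/2$ and $0.9$ are safe for every rational bias and every fan-in.

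### 4.3 Growing Fan-In

In contrast, no interval of biases is safe for all fan-ins.

**Theorem 4.3** *For every $\eta$, the biases that are bad for some $C(\eta,k)$ are dense in $(0,1)$.*

**Proof:** We find the asymptotics of $F_r$ as $r\to\infty$. For odd integers $m$, put $z_m=(\mathrm i\pi m-u)/a$. We have the partial fraction expansion $f'(u)=\frac12+\sum_m(u-\mathrm i\pi m)^{-1}$, with the terms $\pm m$ paired. Taking $r$ differences gives
$$F_r'(u)=-\frac1a\sum_{m\text{ odd}}\frac{r!}{z_m(z_m+1)\cdots(z_m+r)} .$$

By Gauss's formula, $r^zr!/(z(z+1)\cdots(z+r))\to\Gamma(z)$, locally uniformly away from the poles. On a strip $|\mathrm{Re}\,z|\le A$, with $A$ a positive integer, this expression is $O(|\mathrm{Im}\,z|^{-A-1})$ uniformly in $r>A$. To see this, bound the first $A+1$ factors of the denominator by their imaginary parts, and the others by their real parts.

We may therefore pass to the limit term by term. With $L=(\log r)/a$, and uniformly for bounded real $u$,
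$$F_r'(u)=e^{uL}\big(\Phi(u,L)+o(1)\big),\qquad \Phi(u,L)=-\frac1a\sum_{m\text{ odd}}\Gamma(z_m)e^{-\mathrm i\pi mL}.$$
The function $\Phi$ is real and continuous, and $\Phi(u,L+1)=-\Phi(u,L)$.

Fix $u$ and some $u_0<\min(u,0)$. Expanding the logarithms in $F_r$ and using $r=\eta^{-L}$, we get
$$|F_r(u_0)|\le\sum_{j\ge1}e^{ju_0}(1-\eta^j)^r\le e^{u_0L}\sum_{j\in\mathbb Z}e^{(j-L)u_0}\exp(-\eta^{j-L})=O(e^{u_0L}),$$
because the last sum is continuous and periodic in $L$. Now integrate $F_r'$ from $u_0$ to $u$. The kernel $Le^{-(u-w)L}$ concentrates at $w=u$, so
$$Le^{-uL}F_r(u)=\Phi(u,L)+o(1). \tag{7}$$

Let $J$ be an open interval. We claim that $\Phi(\cdot,L^*)$ takes both signs on $J$ for some $L^*$. Otherwise the closed sets $\{L:\Phi\ge0\text{ on }J\}$ and $\{L:\Phi\le0\text{ on }J\}$ cover the line. Both are nonempty, so they meet, and some $\Phi(\cdot,L)$ vanishes on $J$. But $\Gamma$ decays exponentially in vertical strips, so $\Phi(\cdot,L)$ extends to a meromorphic function on the plane. It has a pole at $u=\mathrm i\pi$, where only the term $m=1$ is singular. It therefore cannot vanish on an interval.

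The numbers $(\log r)/a$ tend to infinity with increments tending to 0. So they approach $L^*$ modulo 2 along a subsequence. By (7), infinitely many $F_r$ change sign on $J$. □

## 5 Learning at and near a Bad Bias

In this section $k$ is fixed and $\eta$ is a fixed rational. Algorithms are given $p$ to any precision they request.

### 5.1 The Cost of Exact Recovery

**Theorem 5.1** *Let $p$ range over a compact subinterval of $(0,1)$, and let $\Delta>0$ be its distance from the bad biases of $C(\eta,k)$. The target network can be recovered with probability $1-\delta$ from $O(\Delta^{-2}\log(n/\delta))$ samples, using $O(n^2)$ operations per sample. For large $n$, recovery with probability $2/3$ requires $\Omega(\Delta^{-2}\log n)$ samples.*

**Proof:** The zeros in Lemma 3.4 are simple, so $|F_r(u)|=\Omega(\Delta)$ for all $r\le R$. By Hoeffding's inequality, the stated sample estimates every $Q_U$ with $|U|\le R$ to within any desired constant multiple of $\Delta$. These probabilities are at least $p^{kR}$. Substituting the estimates in (2) and rounding therefore gives each $d(S)$ with $|S|\le R$. We compute only those that Lemma 3.2 requests.

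For the lower bound, let $F_r$ vanish at the nearest bad bias, with $r\le R$. Form $\lfloor n/r\rfloor$ disjoint blocks of $r$ outputs. Put the odd network on one unknown block and the even network on the others.

On a block, the outcome probabilities of these two networks are polynomials in $p$. They are bounded away from 0 on our interval, and they agree at the bad bias. So any two of our $\lfloor n/r\rfloor$ candidates have Kullback-Leibler divergence $O(\Delta^2)$. Fano's inequality completes the proof. □

This lower bound concerns networks whose distributions are nearly equal, so one might hope to escape it by asking only for the distribution. Say that an algorithm *$\epsilon$-fits* $C(\eta,k)$ at bias $p$ if, for every target in the class, it outputs with probability $2/3$ a network of weight $\eta$ whose distribution at bias $p$ is within total variation distance $\epsilon$ of the target's. The hypothesis may have any fan-in and any number of inputs.

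Statistically, this goal is easy at every bias. Given $H$ candidate distributions that include the truth, the minimum distance estimate finds one within $\epsilon$ from $O(\epsilon^{-2}\log H)$ samples [DL01]. Here $\log H=O(n\log n)$. We will see that efficient algorithms cannot match this.

### 5.2 A Problem about Triangles

Let $G$ be a graph with a demand $b(v)$ at each vertex. Call a set of triangles *valid* if they are edge-disjoint and each $v$ lies in at least $b(v)$ of them. Closely related problems were proved NP-complete in [PRT81, HK97]. We include a reduction with the properties that we need.

**Lemma 5.2** *It is NP-hard to decide whether a valid set exists. This holds even if $G$ has no $K_4$, every edge lies in a triangle, every vertex lies in between one and four triangles, and $\deg v-3\le b(v)\le(\deg v)/2$.*

**Proof:** Satisfiability is NP-hard when each clause has three literals and each literal occurs exactly twice [BKS03]. Given such a formula, we build $G$ as follows.

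- Each occurrence of a literal is a vertex with demand 1, called a *tip*.
- Each variable has a 4-cycle and a hub adjacent to the whole cycle. These five vertices have demand 2. We assign the variable's four tips to the four cycle edges, alternating in sign.
- Each clause has a path on four vertices and a hub adjacent to the whole path. The hub has demand 1, and the path has demands $0,2,2,0$. We assign the clause's three tips to the three path edges.

Each tip is joined to the endpoints of its two assigned edges. Thus every cycle or path edge lies in an *inner* triangle with its hub and an *outer* triangle with its tip. There are no other triangles, since the hubs and tips form an independent set and the remaining graph is triangle-free. The stated properties follow by inspection.

Given a satisfying assignment, take the outer triangle on each cycle edge whose literal is true, and the inner triangle on the other cycle edges. In each clause, take the inner triangle for one true literal and the outer triangles for the other two. This set is valid.

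Conversely, a valid set contains two opposite inner triangles at each variable hub. These exclude both outer triangles of one literal, which we declare false. The set also contains an inner triangle at each clause hub. The corresponding tip must then be covered from its variable's cycle, so its literal is true. □

### 5.3 From Triangles to Networks

Let $p_0$ be a bias at which some $F_r$ vanishes, and take the least such $r$. Note that $p_0$ is algebraic. Let $G$ be as in Lemma 5.2.

The outputs are the vertices of $G$, together with $r-3$ new outputs of demand 0 for each triangle $\tau$. Let $S_\tau$ consist of $\tau$ and its new outputs. Define $\mu_0(T)=1$ if $T$ is a nonempty even subset of some $S_\tau$, define $\mu_0(\{v\})=-b(v)$, and let $\mu_0$ be 0 elsewhere. For integers $z_\tau$, put
$$\mu_z=\mu_0+\sum_\tau z_\tau\,g_{S_\tau}.$$

At a vertex $v$ and an edge $E$ of $G$,
$$\mu_z(\{v\})=\sum_{\tau\ni v}z_\tau-b(v),\qquad \mu_z(E)=1-\sum_{\tau\supset E}z_\tau .$$
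Any other nonempty subset of $S_\tau$ lies in no other $S_{\tau'}$. Its value is $z_\tau$ if it is odd, as $\tau$ itself is, and $1-z_\tau$ if it is even. Hence *$\mu_z$ is nonnegative if and only if $z$ is the indicator of a valid set.*

All the $\mu_z$ share their values $d(S)$ for $|S|<r$. A new output has fan-in $2^{r-2}$, and a vertex $v$ has fan-in at most
$$\deg v-b(v)+4(2^{r-2}-2)\le2^r-5 .$$
At bias $p_0$, all the $\mu_z$ have the same $Q_U$ as $\mu_0$. We now show that the negative entries of $\mu_0$ do not prevent sampling.

**Lemma 5.3** *Given only $G$, we can sample in polynomial time, with exponentially small error, a distribution whose probabilities $Q_U$ are those of $\mu_0$ at bias $p_0$.*

**Proof:** Put $\lambda_s=F_1(u-(s-1)a)$, where $u$ corresponds to $p_0$. An input with $s$ children in $U$ contributes $\lambda_1+\cdots+\lambda_s$ to $-\log Q_U$.

We first show that $\lambda_1\le(r-1)\lambda_2$. The function $F_1$ is the convolution of $f'$ with the indicator of $[0,a]$. Both are log-concave, so $F_1$ is too, and $\lambda_{s+1}/\lambda_s$ is nonincreasing in $s$. If $\lambda_1>(r-1)\lambda_2$, the terms of
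$$F_r(u)=\sum_{t=0}^{r-1}(-1)^t\binom{r-1}{t}\lambda_{t+1}$$
would strictly decrease in absolute value. The sum would then be positive, contrary to the choice of $p_0$.

Let $P(v)$ count the pairs $T\ni v$ with $\mu_0(T)=1$. Every edge lies in a triangle, so a vertex $v$ lies in at least $(\deg v)/2$ triangles. Hence
$$P(v)\ge\deg v+(r-3)\frac{\deg v}{2}\ge(r-1)\,b(v).$$
It follows that $\omega_v=P(v)\lambda_2-b(v)\lambda_1$ is nonnegative at every output.

The sampler starts with all outputs 0 and performs the following steps independently.

- It simulates each input of $\mu_0$ that has at least four children.
- For each pair $T$ with $\mu_0(T)=1$, it sets both outputs to 1 with probability $1-e^{-(\lambda_1-\lambda_2)}$. Here $\lambda_1-\lambda_2=F_2(u)>0$.
- It sets each output $v$ to 1 with probability $1-e^{-\omega_v}$.

In (1), a pair $T$ contributes $(\lambda_1-\lambda_2)\mathbf 1[T\cap U\ne\emptyset]+\lambda_2|T\cap U|$ to $-\log Q_U$. The second step accounts for the first of these terms. The third step accounts for the second term and for the singletons. Finally, the probabilities used are fixed algebraic numbers, which we can approximate efficiently. □

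**Lemma 5.4** *There are $\epsilon>0$ and a neighborhood of $p_0$, independent of $G$, with the following property. Suppose that $\mu_z\ge0$, and that a network $\mu'$ is within total variation distance $\epsilon$ of $\mu_z$ at a bias in this neighborhood. Then the triangles $\tau$ with $\mu'(\tau)=1$ form a valid set.*

**Proof:** Near $p_0$, the functions $F_1,\dots,F_{r-1}$ are bounded away from 0. So are the probabilities $Q_U$ of $\mu_z$ with $|U|<r$. For small $\epsilon$, equation (2) then forces the integers $d(S)$ of $\mu'$ and $\mu_0$ to agree whenever $|S|<r$.

In particular, two outputs that share a parent in $\mu'$ lie together in some $S_\tau$. A child set of $\mu'$ containing a new output of $\tau$ therefore lies in $S_\tau$. Any other child set is a clique of $G$, and so lies in a triangle.

Thus the values $d(S)$ of $\mu'$ and $\mu_0$ can differ only at the sets $S_\tau$. It follows that $\mu'=\mu_{z'}$ for some integers $z'_\tau$. Since $\mu'\ge0$, the values $z'_\tau=\mu'(\tau)$ indicate a valid set. □

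### 5.4 Putting the Pieces Together

We can now generate data without knowing a valid set, and we can read a valid set from any accurate hypothesis. Combining this with the earlier sections gives our main theorem.

**Theorem 5.5** *Let $\eta$ be rational and $p_0\in(0,1)$ algebraic, and assume $\mathrm{RP}\ne\mathrm{NP}$.*

1. *If none of $F_3,\dots,F_R$ vanishes at $p_0$, then every network in $C(\eta,k)$ can be recovered exactly at bias $p_0$, in polynomial time and from $O(\log n)$ samples.*

2. *If $F_r$ vanishes at $p_0$ and $k\ge2^r-5$, then for some $\epsilon>0$ no polynomial-time algorithm $\epsilon$-fits $C(\eta,k)$ at bias $p_0$.*

3. *In the situation of part 2, let the bias be $p_0+n^{-\kappa}$, for a positive integer $\kappa$. Then $O(n\log n)$ samples suffice to $\epsilon$-fit $C(\eta,k)$, and $O(n^{2\kappa}\log n)$ suffice in polynomial time. For every $\gamma>0$, no polynomial-time algorithm succeeds with $n^{2\kappa-\gamma}$ samples.*

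**Proof:** The upper bounds were proved in Section 5.1. For the lower bounds we may take $r$ least, since this preserves $k\ge2^r-5$.

For part 2, run the supposed algorithm on the samples of Lemma 5.3, stopping it at its time bound. Accept $G$ if the hypothesis exhibits a valid set. We never accept incorrectly. If a valid set $z$ exists, the samples are, up to negligible error, those of $\mu_z\in C(\eta,k)$. By Lemma 5.4, we then accept with probability $2/3-o(1)$. This puts an NP-hard problem in RP.

For part 3, we may decrease $\gamma$ so that $1/\gamma$ is an integer. If the construction has $M$ outputs, add parentless outputs to reach $n=M^{2/\gamma}$. Tell the algorithm that the bias is $p_0+n^{-\kappa}$, but give it the samples of Lemma 5.3.

Suppose $z$ is valid. The network $\mu_z$ has at most $kM$ inputs, and the change of bias costs Kullback-Leibler divergence $O(n^{-2\kappa})$ per input and sample. By the data processing inequality, the divergence between the samples supplied and those expected is
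$$O(n^{2\kappa-\gamma}\cdot M\cdot n^{-2\kappa})=O(1/M).$$
By Pinsker's inequality, the algorithm still succeeds with probability $2/3-o(1)$. We restrict its hypothesis to the original $M$ outputs and apply Lemma 5.4 at bias $p_0+n^{-\kappa}$. □

For fan-in 3 the classification is complete: fitting is NP-hard when $p^2=(1-p)^2\eta^3$, and exact recovery is efficient at every other bias. In general, a bias admits efficient fitting for every fixed fan-in exactly when it is bad for none. By Theorem 4.3, the biases that fail this test form a countable dense set. A zero of $F_r$ becomes bad at fan-in $2^{r-2}$, and we have not settled the complexity of fitting in the range $2^{r-2}\le k<2^r-5$.
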